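\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\UET}{\textsc{ROS-UET}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}

\title{Additive approximability of a routing open shop problem:\\ unit processing times, many machines and few locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
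\maketitle

\begin{abstract}
\noindent
In the routing open shop problem with unit processing times, each of $m$~machines travels through a network with $g$~vertices in order to process each of $n$~jobs, and no job may be processed by two machines at once. We show that a schedule whose makespan exceeds the optimum by $O(g^{3/2}\sqrt{m\log m})$ is computable in $(n+2)^{O(g)}\cdot|I|^{O(1)}$~time, where $|I|\geq mn$ is the input size. We also give a fixed-parameter approximation scheme for the parameter~$g$. The exponent~$1/2$ of~$m$ is optimal in the following sense: unless $\mathrm{EXP}=\mathrm{NEXP}$, there is no $\varepsilon>0$ for which a quasi-polynomial-time algorithm achieves additive error~$m^{1/2-\varepsilon}$ on networks with $O(\log m)$~vertices. Under the same assumption, error~$m^{1/3-\varepsilon}$ is not achievable in such time even on a certain constant number of vertices.

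\medskip\noindent
\textbf{Keywords} routing $\cdot$ scheduling $\cdot$ UET $\cdot$ additive approximation $\cdot$ inapproximability
\end{abstract}

\section{Introduction}

In the open shop of \citet{GS76}, every job needs processing on every machine, in arbitrary order. \citet{ABC06} distributed the jobs over a network and made the machines travel to them. The travel times can also be read as setup times between batches of jobs. We consider the case of unit execution times, whose study was begun by \citet{BP16}. We write $\N:=\{0,1,\dots\}$ and call the time interval $[t,t+1)$ for $t\in\N$ \emph{slot}~$t$.

\begin{definition}[\UET]
An \emph{instance}~$I$ consists of a connected graph on $g$~vertices with positive integer \emph{travel times} on its edges, a \emph{depot} vertex~$v^*$, a number $m\geq2$ of \emph{machines}, and $n\geq1$ \emph{jobs}, of which $n_v$ lie in vertex~$v$.

A \emph{route} begins in the depot at time~0, alternates between \emph{stays} of nonnegative integer length in vertices and traversals of edges, and ends in the depot. Its \emph{length} is the time at which it ends. A \emph{schedule} gives each machine a route and, for each job, a slot in which the machine stays in the job's vertex and processes the job. In any slot, a machine processes at most one job and a job is processed by at most one machine. The \emph{makespan} is the largest route length. We denote its minimum by~$\OPT$. The \emph{error} of a schedule is its makespan minus~$\OPT$.
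\end{definition}

\paragraph{Few machines and many machines.}
For arbitrary processing times, the routing open shop has an $O(\log m)$-approximation \citep{Kon15}. For unit processing times, \citet{BP16} compute an optimal schedule in $2^{O(gm^2\log gm)}+O(mn\log n)$ time; see also \citet{BPS19}. They asked what happens when $m$~is unbounded. \citet[Open Problem~14]{MB18} asked, in terms of setup times, whether $g$~alone suffices as a parameter, and \citet{GP20} proved makespan bounds for two vertices. To our knowledge, the smallest error known to be achievable in polynomial time for every fixed~$g$ is~$m-1$. It results from sending the machines along a shortest tour one after another.

We show that error $O(g^{3/2}\sqrt{m\log m})$ is achievable in $(n+2)^{O(g)}\cdot|I|^{O(1)}$ time, and that a $(1+\varepsilon)$-approximation is computable in $f(g,\varepsilon)\cdot|I|^{O(1)}$ time (Theorem~\ref{thm:alg}). The error bound depends neither on the number of jobs nor on the travel times.

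On networks with $O(\log m)$ vertices, this gives error $m^{1/2+o(1)}$ in quasi-polynomial time. We prove that error $m^{1/2-\varepsilon}$ is not achievable there in quasi-polynomial time unless $\mathrm{EXP}=\mathrm{NEXP}$. For a certain constant number of vertices, we exclude error $m^{1/3-\varepsilon}$ under the same assumption (Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}). Thus, the optimal exponent is~$1/2$ for logarithmically many vertices. For large constant~$g$, we only place it between $1/3$ and~$1/2$.

\paragraph{Techniques.}
Our algorithm rounds a linear program that treats the machines as a fluid. \citet{BG99} obtained square-root errors for job shops from a fluid relaxation. Our fluid varies over time and a machine may return to a vertex many times. We first show that the work of each machine can be gathered into long blocks without increasing the fractional load. This step is a periodic variant of scheduling by independent random $\alpha$-points \citep{GQS+02}. The subsequent rounding adapts the argument of \citet{Boh90} for the discrepancy of permutations.

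For the lower bounds, we force the machines to solve many copies of a hard instance one after another, so that their delays add up. We reduce from a tiling problem of \citet{GI13} and use a variant of the exclusive-or gadget of \citet{GJT76} to control the routes.

\paragraph{Input encoding.}
As in the work of \citet{BP16}, the \emph{standard encoding} lists all operations, so that $|I|\geq mn$. The \emph{compact encoding} gives $m$ and the numbers~$n_v$ in binary. Travel times are binary in both. Our algorithms output schedules and their running times refer to the standard encoding. For constant~$g$ and travel times at most~$m$, there are only polynomially many essentially different instances of each standard size. NP-hardness of such a family would imply $\mathrm{P}=\mathrm{NP}$ \citep{Mah82}. This is why our lower bounds assume $\mathrm{EXP}\neq\mathrm{NEXP}$.

\paragraph{Organization of this work.}
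Section~\ref{sec:pre} replaces conflicts on jobs by capacities of vertices. Section~\ref{sec:frac} introduces the fractional relaxation, which Section~\ref{sec:alg} solves and rounds. Section~\ref{sec:hard} proves the lower bounds, using a result on words from Appendix~\ref{app}.

\section{Trivial bounds and vertex capacities}\label{sec:pre}

Let $c(u,v)$ be the length of a shortest path between $u$ and~$v$. Let $L_0$ be $n$ plus the minimum length of a closed walk through the depot and all vertices containing jobs. We use the following known facts.

\begin{proposition}[\citealp{BP16}]\label{prop:known}
One has $L_0\leq\OPT\leq L_0+m-1$. The number~$L_0$ and a schedule of makespan at most $L_0+m-1$ are computable in $2^{O(g)}\cdot|I|^{O(1)}$ time. An optimal schedule is computable in $2^{O(gm^2\log gm)}\cdot|I|^{O(1)}$ time.
\end{proposition}

\noindent
In a schedule, at most $n_v$ machines work in~$v$ in any slot. The usual edge-coloring argument shows that this is the only constraint between different machines.

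\begin{lemma}\label{lem:color}
Suppose that each machine has a route of length at most~$L$ and is declared to \emph{work} in each vertex~$v$ during $n_v$ slots of its stays in~$v$. If at most $n_v$ machines work in~$v$ in any slot, then a schedule of makespan at most~$L$ is computable in polynomial time.
\end{lemma}

\begin{proof}
For each~$v$, consider the bipartite graph joining each machine to the slots in which it works in~$v$. Machines have degree~$n_v$ and slots have degree at most~$n_v$. By K\H{o}nig's theorem, there is a proper edge coloring with $n_v$~colors, and it is computable in polynomial time. Identify the colors with the jobs in~$v$. Each machine gets each job exactly once and no job appears twice in one slot.
\end{proof}

\section{A fractional relaxation with long blocks}\label{sec:frac}

In this section, we show that fractional machines lose little by working in blocks of prescribed length. Fix an integer $\Delta\geq1$. Here and in Section~\ref{sec:alg}, $v$~ranges over the vertices containing jobs. Let
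\[
r_v:=\lceil n_v/\Delta\rceil\qquad\text{and}\qquad\beta_v:=n_v/r_v\in[1,\Delta].
\]
We call $v$ \emph{small} if $r_v=1$ and \emph{large} otherwise. Large vertices satisfy $\beta_v>\Delta/2$.

\begin{definition}[itinerary, weighting]\label{def:itin}
A \emph{block} $(v,t,l)$ with $l\in\{\lfloor\beta_v\rfloor,\lceil\beta_v\rceil\}$ stands for working in~$v$ during the slots $t,\dots,t+l-1$. An \emph{itinerary} is a sequence $(w_i,t_i,l_i)_{i=1}^s$ of blocks such that
\begin{enumerate}[(i)]
\item $t_1\geq c(v^*,w_1)$ and $t_{i+1}\geq t_i+l_i+c(w_i,w_{i+1})$ for all $i<s$, and
\item each vertex~$v$ has $r_v$ blocks and, for each~$j\leq r_v$, the first~$j$ of them have total length $\lfloor j\beta_v\rfloor$ or $\lceil j\beta_v\rceil$.
\end{enumerate}
Its \emph{length} is $t_s+l_s+c(w_s,v^*)$, which is at least~$L_0$.

A \emph{weighting}~$x$ assigns positive weights of sum~$m$ to finitely many itineraries. Its \emph{length} is the largest of their lengths. By $x(v,t)$, we denote the total weight of itineraries starting a block in~$v$ at time~$t$. The \emph{load} of~$x$ is $\max_{v,t}x(v,t)/r_v$.
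\end{definition}

\noindent
To obtain an itinerary from a route, we let the machine work ahead in each vertex by a random amount. The distribution of this amount will be the same at all times, and therefore no overload arises.

\begin{lemma}\label{lem:blocks}
There is a weighting of load at most~1 and length at most $\OPT+g\Delta$.
\end{lemma}

\begin{proof}
Choose $\theta_v\in\{0,\dots,n_v-1\}$ uniformly and independently for each~$v$. Let
\[
Z_v:=\{\theta_v+\lfloor j\beta_v\rfloor\mid j\in\Z\}\qquad\text{and}\qquad e_v(N):=\min\{z-N\mid z\in Z_v,\ z\geq N\}.
\]
The set~$Z_v$ has period~$n_v$ and $r_v$~elements per period. Hence, the distribution of $e_v(N)\in\{0,\dots,\Delta-1\}$ does not depend on~$N$, and $e_v(N)=0$ has probability~$r_v/n_v$.

Fix an optimal schedule and a machine. Let $N_v(t)$ be the number of jobs in~$v$ that the machine has finished by time~$t$ and let
\[
\tau(t):=t+\sum_ve_v(N_v(t)).
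\]
If the machine processes no job in slot~$t$, then $\tau(t+1)=\tau(t)+1$. If it processes a job in~$v$ and $N_v(t)\notin Z_v$, then $\tau(t+1)=\tau(t)$. If it processes a job in~$v$ and $N_v(t)\in Z_v$, then $\tau(t+1)=\tau(t)+l$, where $N_v(t)+l$ is the next element of~$Z_v$. In this last case, we create the block $(v,\tau(t),l)$.

These blocks satisfy Definition~\ref{def:itin}(i), since $\tau$ is nondecreasing and every slot spent traveling advances it by one. They satisfy~(ii), since $Z_v$ has $r_v$ elements in $\{0,\dots,n_v-1\}$ and any $j$~consecutive gaps of~$Z_v$ sum to $\lfloor j\beta_v\rfloor$ or $\lceil j\beta_v\rceil$. The length of this itinerary is at most $\tau(\OPT)\leq\OPT+g\Delta$.

Let $x$ assign to each itinerary the expected number of machines that receive it. A job that a machine processes in~$v$ in slot~$t$ creates a block with probability~$r_v/n_v$. This event depends only on~$\theta_v$. Conditioned on it, $\tau(t)-t$ is distributed as $\xi_v:=\sum_{u\neq v}e_u(0)$, regardless of~$t$ and of the machine. At most $n_v$ machines work in~$v$ in slot~$t$. Therefore,
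\[
x(v,s)\leq\sum_tn_v\cdot\frac{r_v}{n_v}\cdot\Pr[\xi_v=s-t]\leq r_v.\qedhere
\]
\end{proof}

\section{Approximation algorithm}\label{sec:alg}

In this section, we prove our algorithmic result.

\begin{theorem}\label{thm:alg}
For a \UET{} instance~$I$ in standard encoding, one can compute
\begin{enumerate}[(i)]
\item a schedule with error $O(g^{3/2}\sqrt{m\log m})$ in $(2+n/\sqrt m)^{O(g)}\cdot|I|^{O(1)}$ time, and
\item for any $\varepsilon\in(0,1]$, a schedule with makespan at most $(1+\varepsilon)\OPT$ in $2^{(2g/\varepsilon)^{O(1)}}\cdot|I|^{O(1)}$ time.
\end{enumerate}
\end{theorem}

\noindent
Rounding a weighting creates local overloads, which we will bound in terms of
\[
b:=4+8g\lceil\log_{4/3}(gm)\rceil.
\]
In large vertices, we absorb them by reserving spare capacity. In small vertices, we let the machines queue and reserve spare time for this. Both reserves are created before rounding.

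\begin{algorithm}\label{alg}\leavevmode

\noindent\emph{Input:} A \UET{} instance with $m\geq b$ and an integer $\Delta\geq10\sqrt{mb}$.

\noindent\emph{Output:} A schedule with error at most $3g\Delta$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $x\gets$ a shortest weighting of load at most~1.\hfill// Lemma~\ref{lem:lp}
\item Stretch $x$ into a weighting~$x'$ with spare capacity and spare time.\hfill// Lemma~\ref{lem:stretch}
\item Round $x'$ to $m$ itineraries.\hfill// Lemma~\ref{lem:round}
\item In each small vertex, delay blocks until their start times are distinct.\hfill// Lemma~\ref{lem:queue}
\item Assign jobs to slots and \textbf{return} the schedule.\hfill// Lemma~\ref{lem:color}
\end{enumerate}
\end{algorithm}

\noindent
We treat the lines in order. Note that $\Delta\geq10b$.

\begin{lemma}\label{lem:lp}
Line~1 can be carried out in $(2+n/(g\Delta))^{O(g)}\cdot(|I|+\Delta)^{O(1)}$ time.
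\end{lemma}

\begin{proof}
By Proposition~\ref{prop:known} and Lemma~\ref{lem:blocks}, it suffices to test each length $L\in\{L_0,\dots,L_0+m+g\Delta\}$. The \emph{state} of a nonempty prefix of an itinerary records the number and total length of its blocks in each vertex, and the vertex and length of its last block. By the inequality of arithmetic and geometric means, the number of states is at most
\[
2g\prod_v2r_v\leq2g\bigl(2+2n/(g\Delta)\bigr)^g.
\]
For each state~$\sigma$, compute by dynamic programming the earliest time~$t_\sigma$ at which the last block of a prefix with state~$\sigma$ can start. In an itinerary of length at most~$L$, this block starts no later than $t_\sigma+m+g\Delta$. Otherwise, substituting the earliest prefix and shifting the remaining blocks by the time saved would give an itinerary shorter than~$L_0$.

Build an acyclic digraph on the pairs $(\sigma,t)$ with $t_\sigma\leq t\leq t_\sigma+m+g\Delta$, a source, and a sink. Its arcs stand for choosing a first block, appending a block, and returning to the depot by time~$L$ after the last block. Its source-sink paths are exactly the itineraries of length at most~$L$. We ask for a flow of value~$m$ that, for all $v$ and~$t$, sends at most $r_v$ units through the nodes $(\sigma,t)$ whose last block is in~$v$. This is a linear program, and a path decomposition of a solution is the desired weighting.
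\end{proof}

\noindent
Slowing down all of~$x$ would cost time proportional to its length, which is not bounded in terms of~$m$. We therefore stretch each slot in proportion to its use.

\begin{lemma}\label{lem:stretch}
In time polynomial in $\Delta$ and the size of~$x$, one can compute a weighting~$x'$ such that
\begin{enumerate}[(i)]
\item each block in a small vertex can be delayed by up to~$b$ without moving the next block,
\item the length of~$x'$ exceeds that of~$x$ by at most $2g\Delta-b$, and
\item the load of~$x'$ is at most $1-4b/\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta:=10b/\Delta\leq1$, $D:=g\Delta$, and
\[
\psi(t):=t+\Bigl\lfloor\eta\sum_{s<t}\sum_vx(v,s)/r_v\Bigr\rfloor.
\]
Replace each itinerary by $D$ copies, numbered $0,\dots,D-1$, that share its weight equally. In copy~$j$, move each block $(v,t,l)$ to start at $\psi(t)+kb+j$, where $k\leq g-1$ is the number of preceding blocks in small vertices. Since $\psi(t)-t$ is nonnegative and nondecreasing, the copies are itineraries and satisfy~(i).

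(ii) Since $\sum_sx(v,s)=r_vm$, we have $\psi(t)-t\leq\eta gm\leq g\Delta/10$. The length thus grows by at most $g\Delta/10+(g-1)b+g\Delta\leq2g\Delta-b$.

(iii) Fix $v$ and~$s$. Each block of~$x$ is moved to time~$s$ in at most one copy. If it is, then its old start time~$t$ has $\psi(t)$ in a fixed set of $D+(g-1)b$ consecutive integers. Let $t_1$ and~$t_2$ be the least and the greatest~$t$ with $\psi(t)$ in this set and let $y:=\sum_{t_1\leq t<t_2}x(v,t)/r_v\leq t_2-t_1$. Then
\[
D+(g-1)b-1\geq\psi(t_2)-\psi(t_1)\geq(1+\eta)y-1.
\]
Using $1+\eta\leq b$, we conclude that
\[
\frac{x'(v,s)}{r_v}\leq\frac{y+1}{D}\leq\frac{D+gb}{(1+\eta)D}=\frac{1+b/\Delta}{1+10b/\Delta}\leq1-\frac{4b}{\Delta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
From a weighting of load at most~$\rho$, one can select in polynomial time $m$~itineraries, with repetitions, that start at most $r_v(\rho|T|+b)$ blocks in~$v$ during~$T$, for each vertex~$v$ and each set~$T$ of consecutive slots.
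\end{lemma}

\begin{proof}
For each~$v$, list the blocks in~$v$ of all itineraries by start time and give each block the weight of its itinerary. It suffices to make the weights integral while keeping their sum and changing the weight of each prefix of the list of~$v$ by at most $r_vb/2$. Setting the integer parts aside, we may assume that the weights lie in $[0,1]$ and have an integer sum of at most~$m$.

We proceed in rounds. Let $F$ be the set of itineraries whose weight is still fractional. In each round, we cut each list, restricted to~$F$, into consecutive groups. We then replace the weights in~$F$ by a vertex of the polytope of all vectors in $[0,1]^F$ that have the same sum and the same group weights. The number of fractional coordinates of a vertex is at most the number of independent equations. The weight of a prefix can change only in the part that is not covered by complete groups.

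In the first round, a block in~$v$ that is preceded by blocks of total weight~$w$ goes into group $\lfloor w/r_v\rfloor$. There are at most $m$ groups per vertex, each of weight at most~$2r_v$, and the group weights determine the sum. Thus, prefixes change by at most~$2r_v$ and afterwards $|F|\leq gm$.

In each later round, we form groups of exactly $4gr_v$ blocks and leave fewer than $4gr_v$ blocks at the end of the list ungrouped. Prefixes change by at most~$4gr_v$. There are at most $|F|/4+1$ equations. Since the sum is integral, a nonempty~$F$ has at least two elements, and so $|F|/4+1\leq3|F|/4$. After $\lceil\log_{4/3}(gm)\rceil$ such rounds, we have $|F|\leq1$ and hence $F=\emptyset$. The total change of a prefix is at most $r_vb/2$.
\end{proof}

\begin{lemma}\label{lem:queue}
Line~4 can be carried out delaying each block by at most~$b$. Afterwards, at most $n_v$ machines work in any vertex~$v$ in any slot.
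\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:round} with $\rho=1-4b/\Delta$. Let $v$ be small and let $t_1\leq\dots\leq t_m$ be the start times of its blocks. Start the $j$-th block at $\max_{i\leq j}(t_i+j-i)$. These times are distinct. Since $j-i+1\leq t_j-t_i+1+b$, the delay is at most~$b$. All blocks in~$v$ have length~$n_v$, so at most $n_v$ of them contain any slot.

If $v$ is large, then the blocks containing a given slot start within $\lceil\beta_v\rceil$ consecutive slots. Since $\beta_v>\Delta/2$, their number is at most
\[
r_v(\rho\lceil\beta_v\rceil+b)\leq r_v(\beta_v-2b+1+b)\leq n_v.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemmas~\ref{lem:stretch}(i) and~\ref{lem:queue}, the machines still have time to travel between their blocks after line~4, and Lemma~\ref{lem:color} applies. By Lemmas~\ref{lem:blocks} and~\ref{lem:stretch}(ii), Algorithm~\ref{alg} thus has error at most $g\Delta+(2g\Delta-b)+b=3g\Delta$. It runs within the time bound of Lemma~\ref{lem:lp}.

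(i) If $m\geq b$, run it with $\Delta=\lceil10\sqrt{mb}\rceil$. Since $g<m$, we have $b\in O(g\log m)$ and the claim follows. If $m<b$, then Proposition~\ref{prop:known} gives error less than $m<\sqrt{mb}\in O(g\sqrt{m\log m})$.

(ii) Let $\Delta:=\lfloor\varepsilon\max\{m,n\}/(3g)\rfloor$. If $m\geq b$ and $\Delta\geq10\sqrt{mb}$, run Algorithm~\ref{alg}. Its error is at most $\varepsilon\max\{m,n\}\leq\varepsilon\OPT$, and $n/(g\Delta)\leq6/\varepsilon$ bounds its running time. Otherwise, $b\in O(g\log gm)$ implies $m\leq(2g/\varepsilon)^{O(1)}$, and we use the exact algorithm of Proposition~\ref{prop:known}.
\end{proof}

\section{Lower bounds on the error}\label{sec:hard}

In this section, we show that an error polynomial in~$m$ is unavoidable unless $\mathrm{EXP}=\mathrm{NEXP}$.

\begin{theorem}\label{thm:hard}
There is a constant~$g_0$ such that the following holds for each fixed $\varepsilon>0$. Given a \UET{} instance in compact encoding and an integer~$L$, it is NEXP-hard to distinguish $\OPT\leq L$ from
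\begin{enumerate}[(i)]
\item $\OPT>L+m^{1/2-\varepsilon}$, even if $g\leq2\log_2m+g_0$, and from
\item $\OPT>L+m^{1/3-\varepsilon}$, even if $g\leq g_0$.
\end{enumerate}
Both statements hold for instances with $n\in O(m\log m)$ and travel times at most~$m$.
\end{theorem}

\noindent
The standard encodings of these instances have size~$m^{O(1)}$. Quasi-polynomial time in this size is exponential time in the size of the compact encoding. Applying Theorem~\ref{thm:hard} with $\varepsilon/2$ thus gives the following.

\begin{corollary}\label{cor:hard}
Let $\varepsilon>0$. Unless $\mathrm{EXP}=\mathrm{NEXP}$, no algorithm running in $2^{(\log|I|)^{O(1)}}$ time on the standard encoding has error $O(m^{1/2-\varepsilon})$ on all instances with $g\leq2\log_2m+g_0$, or error $O(m^{1/3-\varepsilon})$ on all instances with $g\leq g_0$.
\end{corollary}

\noindent
We first show that a network can offer the machines a prescribed list of timetables (Section~\ref{sec:gates}). We then design timetables under which delays accumulate (Section~\ref{sec:delays}).

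\subsection{Networks that enforce timetables}\label{sec:gates}

\begin{definition}[gate system, plan]
A \emph{gate system} consists of finite sets of \emph{gates} and \emph{types}, and of numbers $W,\delta_1,\dots,\delta_h\in\N$ that define the set of \emph{starts}
\[
X:=\Bigl\{x_0+\sum_{j\in S}\delta_j\Bigm|x_0\in\{0,\dots,W\},\ S\subseteq\{1,\dots,h\}\Bigr\}.
\]
Each type~$i$ \emph{uses} at least one gate and has an \emph{offset} $a_{iu}\in\N$ for each gate~$u$ that it uses. The system is \emph{$\Delta$-sparse} if the offsets of each type differ pairwise by at least~$30\Delta$.

A \emph{$D$-plan} for $\mu$~machines gives each machine a type~$i$, a start $x\in X$, and a \emph{delay} $w_u\in\{0,\dots,D\}$ for each gate~$u$ used by~$i$, such that $w_u\leq w_{u'}$ whenever $a_{iu}<a_{iu'}$. The machine \emph{passes}~$u$ at time $x+a_{iu}+w_u$. No two machines may pass a gate at the same time.
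\end{definition}

\begin{lemma}\label{lem:network}
Let positive integers $\Delta,\mu$ and a $\Delta$-sparse gate system with a constant number of gates and types be given in binary. In polynomial time, one can compute an integer~$L$ and the compact encoding of a \UET{} instance such that
\begin{enumerate}[(i)]
\item if $\OPT\leq L+\Delta$, then there is a $\Delta$-plan for $\mu$ machines, and
\item if there is a $0$-plan for $\mu$ machines, then $\OPT\leq L$.
\end{enumerate}
The instance has $m=2\mu$ machines, $2h+O(1)$ vertices, travel times $\Delta$ and~$2\Delta$, and $O((h+1)(\mu+\Delta+\max X+\max a_{iu}))$ jobs.
\end{lemma}

\begin{proof}
In a $0$-plan, machines of the same type have distinct starts. We may therefore assume that every type uses every gate: give each missing pair $(i,u)$ its own positive multiple of $\max X+\max a_{iu}+30\Delta$ as offset. Then $0$-plans extend to the new system and $\Delta$-plans restrict to the old one. Next, add to each type a \emph{twin} with the same offsets. Let $1,\dots,k$ be the resulting types, $\gamma$~be the number of gates, and
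\[
\Omega:=9(2\Delta+m)+\max X+\max a_{iu}+30\Delta,
\]
where the last maximum includes the new offsets. By sparsity, $\gamma(2\Delta+1)\leq\Omega$.

\emph{The network.} There is a vertex~$z$ with $W$~jobs. Edges at~$z$ have travel time~$\Delta$ and all other edges have travel time~$2\Delta$. The \emph{duration} of a vertex $w\neq z$ is $n_w+2\Delta$. The remaining vertices are as follows.
\begin{itemize}
\item Each gate is a vertex with one job.
\item There are \emph{layers} $Y_0,\dots,Y_{h+1}$, and consecutive layers are completely joined. Layer~$Y_0$ is the depot, which has no jobs. For $1\leq j\leq h$, layer~$Y_j$ has two vertices, with $m$ and $m+\delta_j$ jobs. Layer $Y_{h+1}$ has two vertices $s,s'$ with $m$~jobs each.
\item There is a path $y_0y_1\dots y_kz$. Vertex~$y_0$ has $(k+1)\Omega$ jobs and $y_1,\dots,y_{k-1}$ have $m$~jobs each. The number of jobs in~$y_k$ is $2\Delta(g-1)$ plus the number of all other jobs.
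\item Each type has $\gamma+3$ \emph{switches}.
\end{itemize}
A switch consists of three paths $p_jo_jq_j$, $j\in\{1,2,3\}$, and the edges $p_1p_2$, $p_2p_3$, $q_1q_2$, $q_2q_3$. Its \emph{live path} is $p_1o_1q_1q_2o_2p_2p_3o_3q_3$. Its \emph{dead path} is obtained by exchanging the letters $p$ and~$q$. Each of $p_1,q_1,p_3,q_3$ has one edge leaving the switch. Let $u_1,\dots,u_\gamma$ be the gates, ordered by their offsets $a_1<\dots<a_\gamma$ for type~$i$. The switches of type~$i$ are the following.
\begin{center}
\begin{tabular}{lll}
\toprule
switch&live path is attached to&total duration of its vertices\\
\midrule
outer&$s$ and $z$&$i\Omega$\\
inner&$z$ and $u_1$&$(k+1-i)\Omega+a_1$\\
inner&$u_j$ and $u_{j+1}$, for $1\leq j<\gamma$&$a_{j+1}-a_j-2\Delta-1$\\
inner&$u_\gamma$ and $y_0$&$i\Omega-a_\gamma-2\Delta-1$\\
outer&$z$ and $s'$&$i\Omega$\\
\bottomrule
\end{tabular}
\end{center}
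Each total is at least $9(2\Delta+1)$, and at least $9(2\Delta+m)$ for outer switches. We realize the totals with at least one job in each vertex of an inner switch and at least $m$~jobs in each vertex of an outer switch. The dead paths of these switches are joined in series into a path from $y_{i-1}$ to~$y_i$, called \emph{chain}~$i$. Finally, let $L:=2\Delta(g-1)+n$. Note that $y_k$ contains $L/2$ jobs.

\emph{Short routes.} Consider a route in a schedule of makespan at most $L+\Delta$. It is a closed walk through all vertices other than~$z$. Its travel time is $2\Delta$ times the number of visits to such vertices, counting start and end as one visit. Hence, it visits each of them exactly once and the machine idles for at most $\Delta$ slots. In particular, the walk uses no edge twice unless the edge is incident to~$z$, and it contains no cycle that avoids both $z$ and the depot.

In each switch, the walk uses both edges at each~$o_j$ and exactly one further edge at each of $p_2$ and~$q_2$. These do not close a cycle, so the walk traverses the live path or the dead path. An edge joining two switches in a chain is used exactly if both are traversed along their dead paths, and is unused exactly if both are traversed along their live paths. Thus, all switches of one type are traversed in the same way. Each type whose live paths are used contributes two edges at every gate. Hence, there is exactly one such type~$i$. We call it the type of the machine.

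Each chain $j\neq i$ is traversed, and so the edge $y_{j-1}y_j$ is not. Counting edges at $y_{i-1}$ and~$y_k$ shows that $y_{i-1}y_i$ and $y_kz$ are used once. Both $s$ and~$s'$ have one edge left for the preceding layer. Since no cycle avoids both $z$ and the depot, it follows for $j=h,\dots,1$ that the walk uses a perfect matching between $Y_{j+1}$ and~$Y_j$.

The machine therefore moves through one vertex of each layer and an outer switch to~$z$. It then traverses, in one of two directions, a cycle through all gates and $y_0,\dots,y_k$, and returns from~$z$ through the other outer switch and the remaining layer vertices. We call it \emph{forward} if it visits the gates before~$y_0$. Its \emph{start} $x\in X$ is the number of jobs that it processes during its first stay in~$z$ plus the numbers~$\delta_j$ that it collects on its way there. Let $T:=2\Delta+(h+1)(m+2\Delta)$. Adding up durations shows that a forward machine that does not idle reaches
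\begin{equation}\label{eq:arrive}
\text{gate $u$ at time }T+(k+1)\Omega+x+a_{iu}\quad\text{and}\quad y_0\text{ at time }T+(k+1+i)\Omega+x.
\end{equation}

(i) Reversing time if necessary, we may assume that at least $\mu$ machines are forward. For $\mu$ of them, let $w_u$ be the number of idle slots before the job in~$u$ is processed. By~\eqref{eq:arrive}, this gives a $\Delta$-plan.

(ii) Let $\mu$ machines follow the $0$-plan as forward machines without idling. Let the other $\mu$ machines do the same using the twin types, and then mirror their routes in $[0,L]$. All routes have length~$L$. We verify the condition of Lemma~\ref{lem:color}. It is trivial for vertices with at least $m$~jobs. This leaves~$z$, the gates, and the inner switches.

Let $T_i:=T+i\Omega-\Delta$. A forward machine of type~$i$ with start~$x$ has two stays in~$z$, each of length at most~$W$. The first lies in $J_i:=[T_i,T_i+\max X]$ and ends at $T_i+x$. The second lies in the mirror image of~$J_i$ and begins at $L-T_i-\max X+x$. The intervals $J_1,\dots,J_k$ are disjoint and end before~$L/2$. Thus, machines of different types never work in~$z$ simultaneously. Machines of one type have distinct starts, so at most~$W$ of them do.

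Forward machines leave all gates and inner switches before processing the jobs in~$y_k$, and thus by time~$L/2$. By symmetry, it suffices to consider them. Each stays in such a vertex~$w$ for exactly $n_w$ slots, so it suffices to show that their arrival times at~$w$ are distinct. For gates, this follows from~\eqref{eq:arrive}. Let $w$ lie in an inner switch of type~$j$. Machines of the same type arrive at distinct times because their starts differ. By~\eqref{eq:arrive}, machines of type~$j$ arrive before $T+(2k+2)\Omega$. All others arrive later, having processed the jobs in~$y_0$. For a number~$C_w$ depending only on~$w$, a machine of type $i>j$ arrives at $C_w+x+i\Omega$. A machine of type $i<j$ has skipped chain~$i$, whose switches have total duration $(k+1+2i)\Omega-\gamma(2\Delta+1)$. It arrives at $C_w+x-(k+1+i)\Omega+\gamma(2\Delta+1)$. Since $x<\Omega$ and $\gamma(2\Delta+1)\leq\Omega$, different types give different times.
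\end{proof}

\subsection{Timetables that accumulate delays}\label{sec:delays}

Fix a finite alphabet~$\Sigma$ and relations $R_1,\dots,R_\kappa\subseteq\Sigma\times\Sigma$. Given distances $d_1,\dots,d_\kappa$, we call a word $\sigma_0\sigma_1\dots$ \emph{valid} if $(\sigma_y,\sigma_{y+d_j})\in R_j$ whenever both positions exist. We prove the following in Appendix~\ref{app}.

\begin{proposition}\label{prop:words}
There are fixed $\Sigma$ and $R_1,\dots,R_\kappa$ for which the following is NEXP-hard. Given a power of two $Q\geq2$ and $d_1,\dots,d_\kappa\in\{1,\dots,Q\}$ in binary, distinguish the case that there is an infinite valid word from the case that there is no valid word of length~$Q$.
\end{proposition}

\noindent
In the following gate system, two streams of machines cross between two pairs of gates in opposite directions. They take turns in batches of $\ell$~machines. A batch of the first stream avoids delay only if its types spell a valid word, and any delay is handed on to the other stream.

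\begin{construction}\label{con}
Let $\Delta\geq4Q$, $K:=32Q\Delta$, and $\mu:=2K\ell$, where $\ell\geq C\Delta$ is divisible by four and $C$~is a constant fixed below. There is a type~$B$ and there are \emph{$A$-types} $(\sigma,e)$ with a symbol $\sigma\in\Sigma$ and a \emph{sign} $e\in\{+1,-1\}$. All types use four gates with the following offsets.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&$u_0$&$u_1$&$v_0$&$v_1$\\
\midrule
$(\sigma,e)$&$0$&$\ell/4+e$&$\ell$&$5\ell/4+e$\\
$B$&$\ell$&$5\ell/4$&$0$&$\ell/4$\\
\bottomrule
\end{tabular}
\end{center}
A \emph{conflict} is a triple of one of the forms
\[
((\sigma,+1),(\sigma',-1),1)\text{ with }\sigma\neq\sigma',\qquad((\sigma,-1),(\sigma',+1),2d_j-1)\text{ with }(\sigma,\sigma')\notin R_j.
\]
For the $\nu$-th conflict $(i,i',d)$, add a gate used only by $i$ and~$i'$, with offsets $\ell/2+40\Delta\nu+d$ and $\ell/2+40\Delta\nu$, respectively. Let $C$ be a power of two with $C\geq160((\kappa+1)|\Sigma|^2+1)$. Since $d\leq\Delta$, these offsets lie between those of $u_1$ and~$v_0$, and the system is $\Delta$-sparse. The set of starts will be one of
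\[
X_0:=\{x\in\N\mid x<\mu,\ \lfloor x/\ell\rfloor\text{ is even}\}\quad\text{and}\quad X_1:=\{0,\dots,(2K-1)\ell-1\}\supseteq X_0.
\]
\end{construction}

\begin{lemma}\label{lem:yes}
If there is an infinite valid word $\sigma_0\sigma_1\dots$, then there is a $0$-plan for $\mu$ machines with starts in~$X_0$.
\end{lemma}

\begin{proof}
Give each start $x\in X_0$ to one machine of type~$B$ and one of type $(\sigma_{\lfloor x/2\rfloor},(-1)^x)$. The sets $X_0$ and $X_0+\ell$ are disjoint and $x\mapsto x+(-1)^x$ permutes~$X_0$. Hence, there is no collision at $u_0,u_1,v_0,v_1$. A collision at the gate of a conflict $(i,i',d)$ requires type~$i$ with some start~$x$ and type~$i'$ with start $x+d$. The choice of types and the validity of the word exclude this.
\end{proof}

\noindent
The converse has to cope with delays of up to~$\Delta$ on every machine. For starts in~$X_1$, we also have to show that the machines essentially move in batches although the starts do not prescribe it.

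\begin{lemma}\label{lem:no}
Suppose that there is a $\Delta$-plan for $\mu$ machines such that
\begin{enumerate}[(i)]
\item all starts lie in~$X_0$, or
\item all starts lie in~$X_1$ and $\ell\geq150K\Delta\log_2\mu$.
\end{enumerate}
Then there is a valid word of length~$Q$.
\end{lemma}

\begin{proof}
Subtract $\ell/4$ from all passing times at $u_1$ and~$v_1$. A machine with start~$x$ then has delays $0\leq w_1\leq w_2\leq w_3\leq w_4\leq\Delta$ such that
\begin{align*}
&\text{an $A$-machine passes }u_0,u_1,v_0,v_1\text{ at }x+w_1,\ x+e+w_2,\ x+\ell+w_3,\ x+\ell+e+w_4,\\
&\text{a $B$-machine passes }v_0,v_1,u_0,u_1\text{ at }x+w_1,\ x+w_2,\ x+\ell+w_3,\ x+\ell+w_4.
\end{align*}
The \emph{label} of an $A$-machine is $x+w_1$ and that of a $B$-machine is $x+w_3$. Because of gate~$u_0$, each label belongs to at most one machine of each kind. We count labels with multiplicity.

Let $G(t)$ be the number of labels less than~$t$ and let $B(t)$ be the number of those that belong to $B$-machines. Let $U_j(t)$ count the $A$-machines passing~$u_j$ before time~$t$ and let $V_j(t)$ count those passing~$v_j$ before time $t+\ell$. Every machine counted by $V_j(t)$ is counted by~$U_j(t)$. Thus,
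\[
G^-:=B+\min\{V_0,V_1\}\ \leq\ G=B+U_0\ \leq\ G^+:=B+\max\{U_0,U_1\}.
\]
We call $t$ \emph{tight} if $G^-(t)=G^+(t)$, that is, if $U_0(t)=U_1(t)=V_0(t)=V_1(t)$.

\emph{Step 1: counting times that are not tight.} Let $E(s)$ be the number of labels in $[s-2\Delta,s+2\Delta)$. We claim that
\begin{equation}\label{eq:step}
G^+(s+\ell)-G^-(s-\ell)\leq2\ell+E(s).
\end{equation}
Let $i,j\in\{0,1\}$. During $[s,s+\ell)$, the gates $u_i$ and~$v_j$ are passed at most $2\ell$ times in total. The $A$-machines account for $U_i(s+\ell)-U_i(s)+V_j(s)-V_j(s-\ell)$ of these passes. A machine counted by $U_i(s)$ but not by $V_j(s)$ has its label in $[s-\Delta-1,s]$. Moreover, each $B$-machine with label in $[s-\ell,s-\Delta)$ passes~$u_i$ during $[s,s+\ell)$, and each $B$-machine with label in $[s+\Delta,s+\ell)$ passes~$v_j$ during $[s,s+\ell)$. Hence,
\[
2\ell\geq U_i(s+\ell)-V_j(s-\ell)+B(s+\ell)-B(s-\ell)-E(s),
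\]
which proves~\eqref{eq:step}. All labels lie in $[0,(2K-1)\ell+\Delta)$ and each occurs at most twice. Thus, for $0\leq r\leq\ell$,
\begin{equation}\label{eq:ends}
G(r)\leq2r\qquad\text{and}\qquad G(2(K-1)\ell+r)\geq2(K-1)\ell+2r-2\Delta.
\end{equation}
For an integer $r\in[\ell/4,3\ell/4]$, let $F(r)$ be the total number of labels in the intervals
\[
[(2p+1)\ell+r-3\Delta,\ (2p+1)\ell+r+3\Delta)\qquad\text{for }0\leq p\leq K-2.
\]
Let $r\leq r'\leq r+\Delta$. Summing~\eqref{eq:step} over $s=(2p+1)\ell+r'$ for these~$p$ and using~\eqref{eq:ends} gives
\begin{equation}\label{eq:nontight}
\sum_{p=1}^{K-2}\bigl(G^+(2p\ell+r')-G^-(2p\ell+r')\bigr)\leq2\Delta+F(r).
\end{equation}

\emph{Step 2: there is an $r$ with $F(r)\leq\Delta$.} In case~(i), each label exceeds an element of~$X_0$ by at most~$\Delta$, and so $F(\ell/2)=0$. Consider case~(ii). Summing~\eqref{eq:step} over an initial or a final range of~$p$ and using~\eqref{eq:ends} gives
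\begin{equation}\label{eq:even}
|G(2p\ell+r)-2p\ell-2r|\leq2\Delta+F(r)\qquad\text{for }0\leq p\leq K-1.
\end{equation}
Each of $u_0$ and~$v_0$ is passed $\mu$ times within $[0,\mu+\Delta)$. For $0\leq s\leq\mu$, each is thus passed between $s-\Delta$ and $s$ times before time~$s$. For~$u_0$, this number is $U_0(s)+B(s-\ell)$. For~$v_0$, it is obtained from $U_0(s-\ell)+B(s)$ by omitting at most $\Delta$ $A$-machines and adding at most $\Delta$ $B$-machines. Hence, $|G(s)+G(s-\ell)-2s|\leq3\Delta$. Together with~\eqref{eq:even}, this yields
\[
|G((2p+1)\ell+r)-(2p+2)\ell|\leq5\Delta+F(r).
\]
Consequently, for $r<r'$ in $[\ell/4,3\ell/4]$, the interval $[(2p+1)\ell+r,(2p+1)\ell+r')$ contains at most $10\Delta+F(r)+F(r')$ labels.

Let $R:=\lfloor\ell/(24\Delta)\rfloor\geq6K\log_2\mu$, let $r_j:=\ell/2+6\Delta j$ for $|j|\leq R$, and let $S_j:=\sum_{|i|\leq j}F(r_i)$. The intervals defining the numbers $F(r_i)$ are pairwise disjoint, so $S_R\leq\mu$. Assume that $F(r_j)>\Delta$ for all~$j$. Then, for $0\leq j<R$,
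\[
S_j\leq K\bigl(10\Delta+F(r_{-j-1})+F(r_{j+1})\bigr)\leq6K(S_{j+1}-S_j).
\]
It follows that $S_R\geq(1+1/(6K))^RS_0\geq2^{R/(6K)}S_0>\mu$, a contradiction.

\emph{Step 3: reading off a word.} Fix $r$ with $F(r)\leq\Delta$. For each $p\in\{1,\dots,K-2\}$, consider the run of $2Q+2$ consecutive times beginning at $2p\ell+r$. By~\eqref{eq:nontight}, at most $3\Delta(2Q+2)$ runs contain a time that is not tight. At most $\Delta$ runs contain a time at which no machine passes~$u_0$. At most $F(r)\leq\Delta$ runs contain a time at which a $B$-machine passes~$u_0$. Since $(6Q+8)\Delta<K-2$, there is a run $\{t_0,\dots,t_0+2Q+1\}$ in which each time~$t$ is tight and is the label of an $A$-machine~$M_t$.

If $t$ is tight, then $U_0(t)=V_0(t)$ shows that every $A$-machine with label less than~$t$ satisfies $x+w_3<t$. Thus, for $t_0\leq t\leq t_0+2Q$, machine~$M_t$ has $w_1=w_2=w_3$. It passes each of its conflict gates at time~$t$ plus the offset.

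Now let $t_0<t\leq t_0+2Q$. The only machine that can be counted by $U_1(t)$ but not by $U_0(t)$ is~$M_t$, and this happens exactly if its sign is~$-1$. Since $t-1$ is tight, all $A$-machines with label less than $t-1$ pass~$u_1$ before time~$t$. So the only machine that can be counted by $U_0(t)$ but not by $U_1(t)$ is~$M_{t-1}$, and this happens exactly if its sign is~$+1$. Since $U_0(t)=U_1(t)$, the signs alternate.

We thus find $2Q$ consecutive labels whose machines have signs $+1,-1,\dots,+1,-1$. They do not collide at conflict gates. By the conflicts of the first form, the two machines in each of the $Q$~consecutive pairs have the same symbol. By those of the second form, these $Q$~symbols form a valid word.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given an instance of the problem in Proposition~\ref{prop:words}, let $\Delta:=4Q^\lambda$ for an integer constant~$\lambda$ depending on~$\varepsilon$. Apply Construction~\ref{con} with one of the following choices, and then Lemma~\ref{lem:network}.

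(i) Let $\ell:=C\Delta$ and $W:=0$, and let $\delta_1,\dots,\delta_h$ be the powers of two that are less than~$\mu$ and different from~$\ell$. Since $K$ and~$\ell$ are powers of two, the set of starts is~$X_0$. We have $h\leq\log_2m$ and $m=4K\ell\in O(Q\Delta^2)$.

(ii) Let $\ell:=C'K\Delta\log_2K$, where the integer constant $C'\geq C$ is so large that $\ell\geq150K\Delta\log_2(2K\ell)$. Such a constant exists since $\Delta\leq K$. Let $h:=0$ and $W:=(2K-1)\ell-1$. The set of starts is~$X_1$ and $m\in O(Q^2\Delta^3\log K)$.

The numbers of gates and types are bounded by absolute constants and all offsets and starts are less than~$m$. Thus, Lemma~\ref{lem:network} gives the claimed bounds on $g$, $n$, and the travel times. For sufficiently large~$\lambda$, we have $\Delta\geq m^{1/2-\varepsilon}$ in case~(i) and $\Delta\geq m^{1/3-\varepsilon}$ in case~(ii). If there is an infinite valid word, then $\OPT\leq L$ by Lemma~\ref{lem:yes}. If there is no valid word of length~$Q$, then $\OPT>L+\Delta$ by Lemma~\ref{lem:no}. All numbers have $O(\log Q)$ bits, so the reduction runs in polynomial time.
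\end{proof}

\section{Open questions}

Unless $\mathrm{EXP}=\mathrm{NEXP}$, the optimal exponent of~$m$ in the error of quasi-polynomial-time algorithms for \UET{} on logarithmically many vertices is~$1/2$. For a large constant number of vertices, our bounds $1/3$ and~$1/2$ do not match. We do not know whether the error in Theorem~\ref{thm:alg}(i) is achievable in $f(g)\cdot|I|^{O(1)}$ time. Finally, our constant~$g_0$ is very large, and it would be interesting to know the least number of vertices that forces an error polynomial in~$m$.

\appendix
\section{On words with constraints at prescribed distances}\label{app}

We derive Proposition~\ref{prop:words} from the following theorem.

\begin{theorem}[{\citealp[Theorem~2.2]{GI13}}]\label{thm:tiling}
There are a fixed finite set of tiles, fixed sets of allowed horizontally and vertically adjacent pairs, and a fixed corner tile for which the following is NEXP-complete. Given $N$ in binary, decide whether the $N\times N$ grid can be tiled using only allowed pairs and with the corner tile in all four corners.
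\end{theorem}

\noindent
We draw the grid on a torus whose side lengths are coprime, so that the torus is a cyclic group. Marking a row by means of an odd cycle and comparing distances by means of diagonals are ideas that \citet{GI13} use for periodic boundary conditions.

\begin{proof}[Proof of Proposition~\ref{prop:words}]
Let $N\geq2$ and let $P$ be the least power of two greater than~$N$. We label each cell $(i,j)$ of $\Z_{2P}\times\Z_{P+1}$ with a tile, four bits $f,f',e,e'$, and a \emph{signal} bit, subject to the following conditions.
\begin{enumerate}[(a)]
\item The bit~$f$ is constant along columns and $f(i+P,j)\neq f(i,j)$. Column~$i$ is \emph{marked} if $f(i,j)\neq f(i-1,j)$.
\item The bit~$f'$ is constant along rows. Row~$j$ is \emph{marked} if $f'(i,j)=f'(i,j-1)$. No two adjacent rows are marked.
\item A \emph{crossing} is a cell whose row and column are both marked. If $(i,j)$ is a crossing, then $(i+1,j+2)$ has a signal. If $(i,j)$ has a signal and is not a crossing, then neither its row nor its column is marked and $(i+1,j+1)$ has a signal.
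\item One has $e(i,j)=1$ if and only if column~$i$ is marked, or $e(i-1,j)=1$ and column $i-N$ is not marked. The bit~$e'$ obeys the same rule for rows. A cell is \emph{inside} if $e=e'=1$.
\item Adjacent inside cells carry an allowed pair of tiles. An inside cell with a horizontal and a vertical neighbor that are not inside carries the corner tile.
\end{enumerate}
Consider such a labeling, extended periodically to~$\Z^2$. By~(a), the marked columns have period~$P$ and there is an odd number of them per period. Since $P+1$ is odd, some row is marked. Let $i,i+a$ be consecutive marked columns and $j,j+a'$ be consecutive marked rows. By~(b), $a'\geq2$. By~(c), the cells $(i+s,j+s+1)$ have a signal for $1\leq s\leq\min\{a,a'-1\}$, and the last of them is a crossing. Hence, $a=a'-1$. This holds for all choices of columns and rows, so the marked columns are equally spaced and $P/a$ is an odd integer. Since $P$ is a power of two, $a=P$ and $a'=P+1$. By~(d), the inside cells form pairwise nonadjacent $N\times N$ squares. By~(e), these are tiled as required in Theorem~\ref{thm:tiling}.

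Conversely, a tiling gives a labeling: mark columns $0$ and~$P$ and row~$0$, put signals on the cells $(i+s,s+1)$ for $i\in\{0,P\}$ and $1\leq s\leq P$, and copy the tiling into both squares.

By the Chinese remainder theorem, we can identify the torus with $\Z_\Pi$, where $\Pi:=2P(P+1)$. Conditions (a)--(e) then say that, for each $y\in\Z_\Pi$, the tuple of labels at $y,y+d_1,\dots,y+d_{\kappa-1}$ lies in a set~$\Sigma$. Here, $\kappa$ and~$\Sigma$ do not depend on~$N$, and $d_1,\dots,d_{\kappa-1}\in\{1,\dots,\Pi\}$ are computable in polynomial time. Number the entries of the tuples from~0. For $j<\kappa$, let $R_j$ contain the pairs $(\sigma,\sigma')$ such that entry~$j$ of~$\sigma$ equals entry~0 of~$\sigma'$. Let $R_\kappa$ be equality, $d_\kappa:=\Pi$, and let $Q$ be the least power of two that is at least~$2\Pi$.

The tuples of a labeling form an infinite valid word. Conversely, a valid word of length~$Q$ has period~$\Pi$, and the entries~0 of its first $\Pi$ symbols form a labeling that satisfies (a)--(e). The claim follows from Theorem~\ref{thm:tiling}.
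\end{proof}

\end{document}
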